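\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ZR}{\mathcal{Z}_{\mathrm{RoA}}}
\newcommand{\QG}{\mathcal{Q}_{\mathrm{GS}}}
\newcommand{\QP}{\mathcal{Q}_{\mathrm{P}}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\tl}{\tilde{\lambda}}
\DeclareMathOperator{\diag}{diag}

\title{Gain-scheduled control of bilinear systems:\\
A direct proof of the stability and performance guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

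\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a direct proof of a theorem of Str\"asser, Berberich, and
Allg\"ower, by which two linear matrix inequalities (LMIs) certify a rational
state feedback for a discrete-time bilinear system on an ellipsoid. To this end,
we evaluate each LMI at an explicit vector. For the design LMI, the value is
exactly the decrease of the Lyapunov function minus a term that is nonnegative on
the prescribed state region. This one identity shows both that the feedback is
well defined and that it is exponentially stabilizing on the ellipsoid, so that
the Schur complement steps, the dualization lemma, and the S-procedure of the
original proof are not needed. Further, appending one block to the vector shows
that the corresponding performance LMI guarantees quadratic performance for
sufficiently small disturbances, without the lower bound on the supply rate that
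was originally assumed. For nonzero initial states, the performance bound contains
an offset, which an example shows to be necessary.
\end{abstract}

\section{INTRODUCTION}
Bilinear systems arise in engineering and biology~\cite{mohler}, and they serve
as surrogate models of nonlinear systems in Koopman-based control~\cite{tac}. A
common way to control them is to confine the state to a bounded region, on which
the product of state and input can be handled by linear matrix inequalities (LMIs).

We briefly recall the relevant literature. Linear state feedback is designed for
polytopic regions in~\cite{amato}, and for ellipsoidal regions in~\cite{khlebnikov}
via Petersen's lemma and in~\cite{ifac} via a linear fractional representation.
Str\"asser, Berberich, and Allg\"ower~\cite{sba} extend the ellipsoidal designs to
several inputs and to gain-scheduled feedback that is rational in the state. Their
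stability proof takes two Schur complements, inverts a Kronecker-structured
multiplier, and applies the dualization lemma~\cite[Lm.~4.9]{sw}. It then obtains
the Lyapunov decrease and the well-posedness of the feedback
from~\cite[Thm.~2]{scherer}, and a set inclusion from a second dualization and the
S-procedure. The design has since been carried over to data-driven
control~\cite{tac,safedmd,chatz}. The dualization lemma remains the tool in the
sum-of-squares variant~\cite{sos} and in the recent exposition~\cite{survey}, which
refers to~\cite{sba} for the performance proof. An alternative proof of the
dualization step, based on inertia, is given in~\cite{waarde}.

The contribution of this paper is a proof of the stability theorem
\cite[Thm.~4]{sba}, under unchanged hypotheses, that needs none of these tools. We
expand one quadratic form and otherwise use only the Cauchy--Schwarz inequality and
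the intermediate value theorem. The same computation yields the performance theorem
\cite[Thm.~8]{sba} without its assumption on the supply rate. That theorem requires
an offset for nonzero initial states, and one block of its LMI appears to be
misprinted. We prove it, with the offset, for both the printed and the corrected
LMI. The LMIs, the controller, and the Lyapunov function are those of~\cite{sba}.
Testing an LMI with a vector of signals and completing squares are standard
techniques~\cite{boyd}, and passing from a vector $y$ to $\Pi y$ for a symmetric
matrix $\Pi$ is the classical idea behind dualization. What we add is the explicit
vector at which the design LMI becomes the Lyapunov inequality.

Section~\ref{sec:identity} states the problem and derives the identity.
Sections~\ref{sec:stability} and~\ref{sec:performance} use it to prove stability
and performance, respectively. Section~\ref{sec:example} contains an example, and
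Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
The symbols $\succ$, $\succeq$, $\prec$, $\preceq$ refer to definiteness of
symmetric matrices, $\star$ marks blocks determined by symmetry, and $\otimes$ is
the Kronecker product. We write $(a,b)$ for the column vector that stacks $a$ and
$b$. Numbers of statements in~\cite{sba} refer to the arXiv version.

\section{AN IDENTITY FOR THE DESIGN MATRIX}\label{sec:identity}
We first recall the setting of~\cite{sba} (Section~\ref{sec:setting}) and then
evaluate the design matrix at a suitable vector (Section~\ref{sec:evaluation}).

\subsection{Problem setting}\label{sec:setting}
Consider the system
\begin{equation}\label{eq:system}
  z_+ = Az + B_0u + \tB(u\otimes z), \qquad z\in\R^N,\ u\in\R^m,
\end{equation}
and the region $\cZ=\{z\in\R^N\mid \pi(z)\ge 0\}$, where
\[
  \pi(z)=\begin{bmatrix}z\\1\end{bmatrix}^{\!\top}\Pi_z\begin{bmatrix}z\\1\end{bmatrix},
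  \qquad
  \Pi_z=\begin{bmatrix}Q_z&S_z\\S_z^\top&R_z\end{bmatrix},
  \qquad
  \Pi_z^{-1}=\begin{bmatrix}\tQ_z&\tS_z\\\tS_z^\top&\tR_z\end{bmatrix},
\]
with $Q_z\prec0$ and $R_z>0$. These signs make $\Pi_z$ and
$\tQ_z=(Q_z-S_zS_z^\top/R_z)^{-1}$ invertible. Throughout, the decision variables are
$0\prec P\in\R^{N\times N}$, $0\prec\tL\in\R^{m\times m}$, $L\in\R^{m\times N}$,
$L_w\in\R^{m\times mN}$, and $\nu>0$. With
\[
  E=I_m\otimes \tQ_z^{-1}\tS_z, \qquad G=\tB(\tL\otimes\tQ_z)+B_0L_w,
\]
the two LMIs of~\cite[Thm.~4]{sba} read
\begin{equation}\label{eq:lmi}
  \QG=\begin{bmatrix}
    P & -GE & AP+B_0L & G\\
    \star & \tR_z\tL-L_wE-E^\top L_w^\top & L & L_w\\
    \star&\star&P&0\\
    \star&\star&\star&-\tL\otimes\tQ_z
  \end{bmatrix}\succ0
\end{equation}
and
\begin{equation}\label{eq:lmi-region}
  \begin{bmatrix}\nu\tQ_z+P&-\nu\tS_z\\ \star&\nu\tR_z-1\end{bmatrix}\preceq0 .
\end{equation}
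The associated controller is
\begin{equation}\label{eq:controller}
  u(z)=M(z)^{-1}LP^{-1}z,\qquad M(z)=I-L_w(\tL^{-1}\otimes\tQ_z^{-1}z).
\end{equation}
We set $V(z)=z^\top P^{-1}z$ and $\ZR=\{z\in\R^N\mid V(z)\le1\}$.

\subsection{Evaluation of the design matrix}\label{sec:evaluation}
The LMIs are written in terms of $\Pi_z^{-1}$, so we test them with vectors built
from
\[
  (g,h)=\Pi_z\,(z,1)\in\R^N\times\R .
\]
This vector is nonzero, and by its definition
\begin{equation}\label{eq:gh}
  \tQ_zg+\tS_zh=z,\qquad \tS_z^\top g+\tR_zh=1,\qquad
  \pi(z)=g^\top z+h=(g,h)^\top\Pi_z^{-1}(g,h).
\end{equation}

\begin{proposition}\label{prop:identity}
Let $x,z\in\R^N$ and $u\in\R^m$ satisfy $M(z)u=LP^{-1}x$, and put
$y=Ax+B_0u+\tB(u\otimes z)$ and $v=\tL^{-1}u$. Then, for every $\xi_1\in\R^N$, the
vector
\[
  \xi=(\xi_1,\xi_2,\xi_3,\xi_4)=(\xi_1,\;-hv,\;P^{-1}x,\;v\otimes g)
\]
satisfies
\begin{equation}\label{eq:identity}
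  \xi^\top\QG\,\xi=\xi_1^\top P\xi_1+2\xi_1^\top y+V(x)-\pi(z)\,u^\top\tL^{-1}u .
\end{equation}
\end{proposition}
\begin{proof}
With $\zeta=\xi_4-E\xi_2$, we read off from~\eqref{eq:lmi} that
\begin{equation}\label{eq:expansion}
\begin{aligned}
  \xi^\top\QG\,\xi={}&\xi_1^\top P\xi_1
     +2\xi_1^\top\big[(AP+B_0L)\xi_3+G\zeta\big]+\xi_3^\top P\xi_3\\
  &+2\xi_2^\top\big[L\xi_3+L_w\zeta\big]+\tR_z\,\xi_2^\top\tL\xi_2
     -\xi_4^\top(\tL\otimes\tQ_z)\xi_4 .
\end{aligned}
\end{equation}
By~\eqref{eq:gh}, $\zeta=v\otimes(g+\tQ_z^{-1}\tS_zh)=v\otimes\tQ_z^{-1}z$. Hence,
\begin{equation}\label{eq:signals}
  (\tL\otimes\tQ_z)\zeta=u\otimes z,\qquad
  L\xi_3+L_w\zeta=LP^{-1}x+(I-M(z))u=u,
\end{equation}
so the two square brackets in~\eqref{eq:expansion} equal $y$ and $u$. Thus, the
first line of~\eqref{eq:expansion} gives the first three terms
of~\eqref{eq:identity}. The second line is $u^\top\tL^{-1}u$ times
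\[
  -2h+\tR_zh^2-g^\top\tQ_zg
  =-2h+h(1-\tS_z^\top g)-g^\top(z-\tS_zh)=-\pi(z). \qedhere
\]
\end{proof}

\section{STABILITY OF THE GAIN-SCHEDULED CONTROLLER}\label{sec:stability}
We now prove the main theorem of~\cite{sba}.

\begin{theorem}[{\cite[Thm.~4]{sba}}]\label{thm:stability}
If~\eqref{eq:lmi} and~\eqref{eq:lmi-region} hold, then $\ZR\subseteq\cZ$, the
controller~\eqref{eq:controller} is well defined on $\cZ$, and there is
$\theta\in(0,1)$ such that system~\eqref{eq:system} in closed loop satisfies
\begin{equation}\label{eq:decrease}
  V(z_+)\le\theta^2V(z)\qquad\text{for all }z\in\cZ .
\end{equation}
In particular, $\ZR$ is positively invariant, and the origin is exponentially, hence
asymptotically, stable for all initial conditions $z_0\in\ZR$.
\end{theorem}
\begin{proof}
\emph{Part I: Well-posedness.}
Let $z\in\cZ$ and $M(z)u=0$. Proposition~\ref{prop:identity} with $x=\xi_1=0$ gives
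$\xi^\top\QG\,\xi=-\pi(z)\,u^\top\tL^{-1}u\le0$, so $\xi=0$. As $(g,h)\neq0$, this
forces $v=0$, i.e., $u=0$. Thus, $M(z)$ is invertible.

\emph{Part II: Lyapunov decrease.}
Choose $\theta\in(0,1)$ with $\QG\succeq(1-\theta^2)\diag(0,0,P,0)$. For $z\in\cZ$,
Proposition~\ref{prop:identity} with $x=z$, $u=u(z)$, and $\xi_1=-P^{-1}z_+$ gives
\[
  (1-\theta^2)V(z)\le\xi^\top\QG\,\xi
  =V(z)-V(z_+)-\pi(z)\,u^\top\tL^{-1}u\le V(z)-V(z_+),
\]
which is~\eqref{eq:decrease}.

\emph{Part III: Set inclusion.}
By~\eqref{eq:gh}, evaluating~\eqref{eq:lmi-region} at $(g,-h)$ gives
$\nu\pi(z)+g^\top Pg\le h^2$. If $\pi(z)=0$, then $h=-g^\top z$, so $g\ne0$, and the
Cauchy--Schwarz inequality yields
\[
  0<g^\top Pg\le(g^\top z)^2\le g^\top Pg\;V(z),
\]
i.e., $V(z)\ge1$. Hence, $\pi$ has no zero in the convex set $\{V<1\}$. Since
$\pi(0)=R_z>0$, it is positive on this set and nonnegative on its closure $\ZR$.

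Finally, \eqref{eq:decrease} and $\ZR\subseteq\cZ$ give
$V(z_k)\le\theta^{2k}V(z_0)$ for all $z_0\in\ZR$ by induction.
\end{proof}

The case $L_w=0$ is the linear state-feedback result~\cite[Thm.~3]{sba}.

\begin{remark}
Parts~I and~II are two instances of~\eqref{eq:identity}. Together, they replace the
Schur complements, the inversion of the multiplier, the first dualization, and the
appeal to~\cite[Thm.~2]{scherer} in the original proof. Since the state enters only
through the scalar $\pi(z)$, no description of the uncertainty set such
as~\cite[Prop.~2]{sba} is required. Part~III replaces the second dualization and
the S-procedure.
\end{remark}

\section{QUADRATIC PERFORMANCE}\label{sec:performance}
Next, we consider the system with disturbance $w_p\in\R^q$ and output $z_p\in\R^p$,
\begin{equation}\label{eq:system-p}
\begin{aligned}
  z_+&=Az+B_0u+\tB(u\otimes z)+B_pw_p,\\
  z_p&=C_pz+D_{p,u}u+\tD_{p,uz}(u\otimes z)+D_{p,w}w_p .
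\end{aligned}
\end{equation}
As in~\cite{sba}, the supply rate is $s(w_p,z_p)=(w_p,z_p)^\top\Pi_p(w_p,z_p)$, where
\[
  \Pi_p=\begin{bmatrix}Q_p&S_p\\S_p^\top&R_p\end{bmatrix}
  \ \text{is invertible},\qquad Q_p\prec0,\qquad R_p\succeq0 .
\]
We denote the upper left $q\times q$ block of $\Pi_p^{-1}$ by $\tQ_p$.

\begin{definition}\label{def:performance}
The closed loop of~\eqref{eq:system-p} and~\eqref{eq:controller} has \emph{local
quadratic performance with offset $\beta V$} if there are $\varepsilon,\delta>0$
such that, whenever $z_0\in\ZR$ and $\|w_{p,k}\|^2\le\delta$ for all $k$, the state
remains in $\ZR$ and
\begin{equation}\label{eq:performance}
  \sum_{k=0}^{T}s(w_{p,k},z_{p,k})\le\beta V(z_0)-\varepsilon\sum_{k=0}^{T}\|w_{p,k}\|^2
  \qquad\text{for all }T\ge0 .
\end{equation}
\end{definition}

For $z_0=0$ and $T\to\infty$, this is the inequality of~\cite[Def.~6]{sba}. That
definition has no offset, and in this form the inequality can fail for $z_0\ne0$
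(Example~\ref{ex}).

To state the performance LMI, let $H=\tD_{p,uz}(\tL\otimes\tQ_z)+D_{p,u}L_w$. For
$\tl>0$ and $X\in\R^{p\times mN}$, define
\[
  \QP(X)=\begin{bmatrix}\QG&\star\\ W(X)&0\end{bmatrix}+\tl F^\top\Pi_p^{-1}F,
\]
where
\[
  W(X)=\begin{bmatrix}0&-HE&C_pP+D_{p,u}L&X\end{bmatrix},\qquad
  F=\begin{bmatrix}B_p^\top&0&0&0&D_{p,w}^\top\\0&0&0&0&-I\end{bmatrix}.
\]
The LMI printed in~\cite[(15)]{sba} is $\QP(X_0)\succ0$ with
$X_0=\tD_{p,uz}(\tL\otimes I_N)+D_{p,u}L_w$. We take this to be a misprint for
$X=H$, since the dissipation inequality derived from it in~\cite{sba} holds for
$X=H$ but can fail for $X=X_0$ (Example~\ref{ex}). The two choices agree if
$\tD_{p,uz}=0$, and the following theorem covers both.

\begin{theorem}[{cf.~\cite[Thm.~8]{sba}}]\label{thm:performance}
Suppose that~\eqref{eq:lmi-region} holds and that $\QP(X)\succ0$ for some $\tl>0$
and some $X$. Then, the conclusions of Theorem~\ref{thm:stability} hold for $w_p=0$,
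and the closed loop has local quadratic performance with offset $\beta V$ for some
$\beta>0$. If $X=H$, one can take $\beta=\tl$.
\end{theorem}
\begin{proof}
For small $\varepsilon>0$, all hypotheses persist when $Q_p$ is replaced by
$Q_p+\varepsilon I$, which adds $\varepsilon\|w_p\|^2$ to $s$. It therefore suffices
to prove~\eqref{eq:performance} with $\varepsilon=0$. Moreover, $\tQ_p\preceq0$.
Indeed, for $r\in\R^q$ and $(a,b)=\Pi_p^{-1}(r,0)$, we have $r=Q_pa+S_pb$ and
$S_p^\top a=-R_pb$, so that $r^\top\tQ_pr=a^\top r=a^\top Q_pa-b^\top R_pb\le0$.

\emph{Part I: Stability and invariance.}
The first four block rows and columns of $\QP(X)$ form the matrix
$\QG+\tl\diag(B_p\tQ_pB_p^\top,0,0,0)$. Hence, $\QG\succ0$ and
Theorem~\ref{thm:stability} applies. In the norm $\|z\|_V=\sqrt{V(z)}$,
\eqref{eq:decrease} and the triangle inequality give
\begin{equation}\label{eq:iss}
  \|z_+\|_V\le\theta\|z\|_V+\|B_pw_p\|_V\qquad\text{for all }z\in\cZ .
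\end{equation}
Thus, $\ZR$ is invariant once $\delta$ is so small that $\|w_p\|^2\le\delta$ implies
$\|B_pw_p\|_V\le1-\theta$.

\emph{Part II: Performance for $X=H$.}
Let $z\in\cZ$, $\omega=(w_p,z_p)$, and $\lambda=1/\tl$. Take $\xi$ from
Proposition~\ref{prop:identity} with $x=z$, $u=u(z)$, and $\xi_1=-P^{-1}z_+$, and put
\[
  \xi_5=-\lambda(S_p^\top w_p+R_pz_p),\qquad \chi=(\xi,\xi_5),\qquad \eta=F\chi .
\]
By the choice of $\xi_5$, the vector $\eta-\lambda\Pi_p\omega$ has the form $(r,0)$.
Expanding
$(\eta-\lambda\Pi_p\omega)^\top\Pi_p^{-1}(\eta-\lambda\Pi_p\omega)=r^\top\tQ_pr\le0$
yields
\begin{equation}\label{eq:square}
  \tl\,\eta^\top\Pi_p^{-1}\eta\le2\eta^\top\omega-\lambda s(\omega)
  =2\xi_1^\top B_pw_p-2\xi_5^\top(z_p-D_{p,w}w_p)-\lambda s(\omega).
\end{equation}
Further, \eqref{eq:signals} gives
$W(H)\xi=(C_pP+D_{p,u}L)\xi_3+H\zeta=z_p-D_{p,w}w_p$, and~\eqref{eq:identity} with
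$y=z_+-B_pw_p$ gives
\[
  \xi^\top\QG\,\xi+2\xi_5^\top W(H)\xi
  \le V(z)-V(z_+)-2\xi_1^\top B_pw_p+2\xi_5^\top(z_p-D_{p,w}w_p).
\]
Adding this to~\eqref{eq:square}, the left-hand side becomes
$\chi^\top\QP(H)\chi\ge0$ and the cross terms cancel, so that
\begin{equation}\label{eq:dissipation}
  s(w_p,z_p)\le\tl\,\big(V(z)-V(z_+)\big).
\end{equation}
Summing along a trajectory in $\ZR$ proves~\eqref{eq:performance} with $\beta=\tl$.
The case $X\ne H$ is treated in the Appendix.
\end{proof}

Since invariance follows from~\eqref{eq:iss}, the lower bound on the supply rate
in~\cite[Assumption~7]{sba} is not needed.

\section{EXAMPLE}\label{sec:example}
The following example explains the offset in Definition~\ref{def:performance} and
the role of $X$ in Theorem~\ref{thm:performance}.

\begin{example}\label{ex}
Consider the scalar system $z_+=w_p$, $z_p=d\,uz$ with $\Pi_z=\frac14\diag(-1,1)$
and $\Pi_p=\diag(-1,1)$, which also satisfies~\cite[Assumption~7]{sba}. Choose
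$P=L=1$, $L_w=0$, $\tL=\tl=\frac12$, and $\nu=\frac14$. Then, $u(z)=z$, the matrix
in~\eqref{eq:lmi-region} is zero, and
\[
  \QP(X)=\diag\left(\tfrac12,\begin{bmatrix}2&1\\1&1\end{bmatrix},
  \begin{bmatrix}2&X\\X&\tfrac12\end{bmatrix}\right),
  \qquad H=-2d,\qquad X_0=\tfrac d2 .
\]
Hence, $\QP(X)\succ0$ if and only if $|X|<1$. For $z_0=1\in\ZR$ and $w_p\equiv0$,
the supply sums to $d^2$.

1) For $d=\frac14$, both $\QP(H)$ and $\QP(X_0)$ are positive definite, but $d^2>0$.
Thus, the offset in~\eqref{eq:performance} cannot be dropped.

2) For $d=1$, we have $\QP(X_0)\succ0$, but $d^2>\tl V(z_0)$. Thus, the printed LMI
implies neither~\eqref{eq:dissipation} on $\ZR$ nor~\eqref{eq:performance} with
$\beta=\tl$.
\end{example}

\section{CONCLUSION}\label{sec:conclusion}
We proved the stability theorem of~\cite{sba} by evaluating its two LMIs at vectors
built from $\Pi_z(z,1)$. A single identity gave well-posedness and exponential
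stability on $\ZR$. After one completion of squares, it also gave quadratic
performance for small disturbances, up to an offset depending on the initial state.
It would be interesting to see whether the robust designs in~\cite{safedmd,chatz}
admit equally explicit test vectors.

\begin{thebibliography}{99}
\bibitem{mohler}
R.~R. Mohler, \emph{Bilinear Control Processes: With Applications to Engineering,
Ecology and Medicine}. Academic Press, 1973.

\bibitem{tac}
R.~Str\"asser, M.~Schaller, K.~Worthmann, J.~Berberich, and F.~Allg\"ower,
``Koopman-based feedback design with stability guarantees,'' \emph{IEEE Trans.
Automatic Control}, vol.~70, no.~1, pp.~355--370, 2025.

\bibitem{amato}
F.~Amato, C.~Cosentino, A.~S. Fiorillo, and A.~Merola, ``Stabilization of bilinear
systems via linear state-feedback control,'' \emph{IEEE Trans. Circuits and
Systems~II}, vol.~56, no.~1, pp.~76--80, 2009.

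\bibitem{khlebnikov}
M.~V. Khlebnikov, ``Quadratic stabilization of discrete-time bilinear systems,''
\emph{Automation and Remote Control}, vol.~79, pp.~1222--1239, 2018.

\bibitem{ifac}
R.~Str\"asser, J.~Berberich, and F.~Allg\"ower, ``Robust data-driven control for
nonlinear systems using the Koopman operator,'' \emph{IFAC-PapersOnLine}, vol.~56,
no.~2, pp.~2257--2262, 2023.

\bibitem{sba}
R.~Str\"asser, J.~Berberich, and F.~Allg\"ower, ``Control of bilinear systems using
gain-scheduling: Stability and performance guarantees,'' in \emph{Proc. 62nd IEEE
Conf. Decision and Control}, 2023, arXiv:2304.04486.

\bibitem{sw}
C.~W. Scherer and S.~Weiland, \emph{Linear Matrix Inequalities in Control}. Lecture
notes, Dutch Institute for Systems and Control, 2000.

\bibitem{scherer}
C.~W. Scherer, ``LPV control and full block multipliers,'' \emph{Automatica},
vol.~37, no.~3, pp.~361--375, 2001.

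\bibitem{safedmd}
R.~Str\"asser, M.~Schaller, K.~Worthmann, J.~Berberich, and F.~Allg\"ower,
``SafEDMD: A certified learning architecture tailored to data-driven control of
nonlinear dynamical systems,'' arXiv:2402.03145, 2024.

\bibitem{chatz}
N.~Chatzikiriakos, R.~Str\"asser, F.~Allg\"ower, and A.~Iannelli, ``End-to-end
guarantees for indirect data-driven control of bilinear systems with finite
stochastic data,'' arXiv:2409.18010, 2024.

\bibitem{sos}
R.~Str\"asser, J.~Berberich, and F.~Allg\"ower, ``Koopman-based control using
sum-of-squares optimization: Improved stability guarantees and data efficiency,''
arXiv:2411.03875, 2024.

\bibitem{survey}
Y.~Sattar, Y.~Jedra, R.~Str\"asser, F.~Allg\"ower, M.~Fazel, and S.~Dean, ``Learning
and control beyond linearity: Towards a non-asymptotic theory for bilinear
systems,'' arXiv:2609.22338, 2026.

\bibitem{waarde}
H.~J. van Waarde, M.~K. Camlibel, P.~Rapisarda, and H.~L. Trentelman, ``Data-driven
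dissipativity analysis: Application of the matrix S-lemma,'' arXiv:2109.02090, 2021.

\bibitem{boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix
Inequalities in System and Control Theory}. SIAM, 1994.
\end{thebibliography}

\appendix[Proof of Theorem~\ref{thm:performance} for $X\neq H$]
This case is needed only to cover the LMI as printed in~\cite{sba}. We first
establish~\eqref{eq:dissipation} near the origin and then bound the transient.

1) Let $z\in\ZR$ and $K=LP^{-1}$. Keep $\xi_1$ and $\xi_5$ as in Part~II of the proof
of Theorem~\ref{thm:performance}, but use $\chi=(\xi_1,0,P^{-1}z,0,\xi_5)$. This
leaves $\eta$ and~\eqref{eq:square} unchanged and eliminates $X$:
\[
  \chi^\top\QP(X)\chi=V(z_+)+V(z)+2\xi_1^\top(A+B_0K)z
  +2\xi_5^\top(C_p+D_{p,u}K)z+\tl\,\eta^\top\Pi_p^{-1}\eta .
\]
Since $M(z)^{-1}$ is continuous on the compact set $\ZR$, we have $u=O(\|z\|_V)$.
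Hence, $u\otimes z$ and $u-Kz=(I-M(z))u$ are $O(V(z))$, and, uniformly in $w_p$,
\[
  (A+B_0K)z=z_+-B_pw_p+O(V(z)),\qquad
  (C_p+D_{p,u}K)z=z_p-D_{p,w}w_p+O(V(z)).
\]
We insert these expressions and~\eqref{eq:square}, and we use $\|z\|_V=O(\|\chi\|)$.
If $\mu>0$ is the smallest eigenvalue of $\QP(X)$, we obtain, for a constant $c>0$,
\[
  \mu\|\chi\|^2\le V(z)-V(z_+)-\lambda s(w_p,z_p)+c\,\|z\|_V\|\chi\|^2 .
\]
Thus, \eqref{eq:dissipation} holds whenever $\|z\|_V\le\kappa$, where
$\kappa=\min\{1,\mu/c\}$.

2) Choose $\delta$ such that $\|w_p\|^2\le\delta$ implies
$\|B_pw_p\|_V\le(1-\theta)\kappa/2$. By~\eqref{eq:iss}, every $z_0\in\ZR$ then leads
to
\[
  \|z_k\|_V\le\theta^k\|z_0\|_V+(1-\theta^k)\kappa/2 .
\]
If $\|z_0\|_V\le\kappa$, then $\|z_k\|_V\le\kappa$ for all $k$, and
summing~\eqref{eq:dissipation} gives~\eqref{eq:performance} for every $\beta\ge\tl$.
Otherwise, $V(z_0)>\kappa^2$. Fix $k_0$ with $\theta^{k_0}\le\kappa/2$, so that
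$\|z_k\|_V\le\kappa$ for $k\ge k_0$. By~\eqref{eq:dissipation}, the terms of the
supply with $k_0\le k\le T$ sum to at most $\tl V(z_{k_0})\le\tl$. Each earlier term
is at most the maximum $\bar s\ge0$ of the closed-loop supply over $z\in\ZR$ and
$\|w_p\|^2\le\delta$. Hence, $\beta=(\tl+k_0\bar s)/\kappa^2$ works in both cases.
\hfill$\square$

\end{document}
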